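# Error Propagation in Sequential Lateration on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential lateration embeds a graph in one pass, placing each node from its distances to nodes placed earlier. The available perturbation bound, due to Arias-Castro and Vishwanath, is exponential in the number of nodes. We show that on a random geometric graph of radius $r$, the true behavior depends on the lateration rule. When nodes are placed outward from a seed by least squares, the procedure is polynomially stable down to a constant multiple of the connectivity threshold. Under polynomially small, non-anticipating noise, its error is within a factor $r^{-a}$ of the best possible, for any fixed $a>0$. With classical lateration, on the same graph and in the same order, noise is amplified superpolynomially once the degree exceeds a power of $\log n$. For a planar sweep of a dense graph, the amplification is exponential in the number of hops. The difference arises because the error obeys a hyperbolic system under the first rule and an elliptic system under the second.

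## 1 Introduction

In multidimensional scaling and sensor network localization, a point configuration is to be recovered from some of its pairwise distances. One of the cheapest approaches is to embed a small clique and add the other nodes one at a time. Its recognized weakness is that each node inherits the errors of its predecessors. This paper studies how fast these errors accumulate.

### 1.1 Setting

Fix $p\ge2$ and a compact subset $\Omega$ of the unit ball of $\mathbb R^p$ with the origin in its interior. The latent configuration $x_1,\dots,x_N$ is a homogeneous Poisson process on $\Omega$ with $\mathbb EN=n$. The edge set $\mathcal E$ consists of the pairs with $|x_i-x_j|<r$. We let $n\to\infty$ and $r\to0$, so the graph is of order $1/r$ hops across. Connectivity requires $nr^p\gtrsim\log n$. We observe
$$d_{ij}^2=|x_i-x_j|^2+\varepsilon_{ij},\qquad |\varepsilon_{ij}|\le\Delta,\qquad (i,j)\in\mathcal E,$$
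and measure the accuracy of an embedding by
$$\operatorname{err}(y)^2=\min_g\frac1N\sum_i|y_i-g(x_i)|^2,$$
where $g$ ranges over rigid transformations.

We call the errors *non-anticipating* if, for every ball centered at the origin, the points outside it are independent of the points inside it together with the errors on the edges joining the latter. This covers all errors of the form $\varepsilon_{ij}=F(x_i,x_j,\xi_{ij})$ with iid $\xi_{ij}$, whether additive, multiplicative or biased.

The benchmark for accuracy is $\Delta/r^2$, as noted by Javanmard & Montanari [12, Sec 3]. The non-anticipating errors $\varepsilon_{ij}=(\Delta/r^2)|x_i-x_j|^2$ produce the exact distances of a dilated configuration. Hence, for $\Delta\le r^2$, any method that is exact on noiseless data incurs an error of order $\Delta/r^2$.

### 1.2 Methods

Sequential lateration [5] starts from a clique embedded by classical scaling. Each later node $i$ is placed using a set $I_i$ of already embedded neighbors, its *landmarks*, and is never moved again. There are two standard placement rules.

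*Least squares lateration* minimizes the part of the s-stress that involves the new node:
$$y_i\in\operatorname*{argmin}_y\sum_{j\in I_i}\big(|y-y_j|^2-d_{ij}^2\big)^2.\tag{1.1}$$
A global minimizer can be computed efficiently [7].

*Classical lateration* [8, 11] removes the term $|y|^2$ by centering and solves the resulting linear least squares problem. With $\bar y$ the mean of the landmarks, $y_i$ solves
$$\sum_{j\in I_i}(y_j-\bar y)\big(|y_i-y_j|^2-d_{ij}^2\big)=0.\tag{1.2}$$

Such procedures are known as iterative multilateration in engineering [19] and as geometric buildup in distance geometry [20, 22]. In both areas the accumulation of error has been observed, and remedies have been evaluated numerically.

### 1.3 Contribution and content

The effect of noise on localization is among the open problems of Mao et al. [16], and Anderson et al. [1] raise it for lateration graphs. Moore et al. [18] analyze a single step. Barooah & Hespanha [6] obtain growth laws in the linear problem where displacement vectors are measured.

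The closest work is that of Arias-Castro & Vishwanath [4]. For rule (1.2) on any lateration graph in general position, they prove
$$\min_g\sum_i|y_i-g(x_i)|^2\le A\sum_{\mathcal E}\varepsilon_{ij}^2\quad\text{whenever}\quad\sum_{\mathcal E}\varepsilon_{ij}^2\le\sigma^2,\tag{1.3}$$
with $A$ and $1/\sigma$ exponential in the number of nodes. They suggest that this is not representative of random geometric graphs. We know of no better guarantee for a procedure that places each node once.

Our first contribution concerns rule (1.1), with nodes taken by increasing distance from the seed. As soon as $nr^p\ge C\log n$, the bound (1.3) holds with $A$ and $1/\sigma$ polynomial in $1/r$. For small non-anticipating errors,
$$\operatorname{err}(y)\le r^{-a}\,\Delta/r^2,$$
where $a>0$ is arbitrary and $C$ depends on $a$. So one pass nearly attains the benchmark. For comparison, the guarantee for the semidefinite program of [12], in a closely related metric, is $(nr^p)^5\Delta/r^4$, although it allows larger and arbitrary errors.

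Our second contribution is that rule (1.2) admits no such bound in any ordering with a smooth front, when all embedded neighbors serve as landmarks and the degree exceeds a power of $\log n$.

The following heuristic explains the difference. Sweep the plane along the first coordinate, and view $u=y-x$ as a slowly varying field. Both rules impose $\partial_1u_2=-\partial_2u_1$. Rule (1.1) adds $\partial_1u_1=-\frac12\partial_2u_2$, which yields a wave equation. Rule (1.2) adds $\partial_1u_1=+\frac13\partial_2u_2$, which yields Laplace's equation, whose Cauchy problem is ill-posed.

The main difficulty is that at logarithmic degree the coefficients fluctuate substantially at each of the $1/r$ hops. We handle this with an expansion in the spirit of the Dyson equation for waves in random media [10], combined with the energy method of Friedrichs [9].

Section 2 treats rule (1.1), Section 3 treats rule (1.2), and Section 4 discusses what remains open.

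## 2 Perturbation bound for least squares sequential lateration

Fix $\kappa\in[0,1)$. The *radial schedule* embeds the clique $\{i:|x_i|\le r/2\}$, called the seed, by classical scaling. It then takes the other nodes by increasing $|x_i|$. The landmarks of a node at $x$ are the nodes in
$$\mathcal L(x)=\big\{y:\ |x-y|<r,\ \ |y|<|x|,\ \ x\cdot(x-y)\ge\kappa|x||x-y|\big\}.$$
For $\kappa=0$, these are all of its embedded neighbors. We assume that, for small $r$,
$$\mathcal L(x)\subset\Omega\quad\text{for all }x\in\Omega.\tag{2.1}$$
This holds with $\kappa=0$ for a ball centered at the origin. It holds for any convex body if $\kappa$ is close enough to $1$. Remark 2.8 explains how to obtain the schedule from the data.

**Theorem 2.1.** *In the setting of Section 1.1, assume (2.1), and let $y$ be the output of the radial schedule with rule (1.1). Fix $a\in(0,1/4]$. There are constants $C$ and $C_a$ such that, if $nr^p\ge C_a\log n$, each of the following holds with probability tending to one.*

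*(i) Simultaneously for all errors bounded by $\Delta\le r^{2p+7}$,*
$$\min_g\sum_i|y_i-g(x_i)|^2\le\frac{C}{nr^{2p+6}}\sum_{\mathcal E}\varepsilon_{ij}^2.$$

*(ii) If the errors are non-anticipating and bounded by a deterministic $\Delta\le r^{p+5}$, then*
$$\operatorname{err}(y)\le r^{-a}\,\Delta/r^2.$$

*(iii) If $nr^{p+1}\ge C_a\log n$, the bound in (ii) holds simultaneously for all errors bounded by $\Delta\le r^{p+5}$.*

We first prove a bound for the linearized procedure (Proposition 2.2), and then control the nonlinear terms. The constants $c,C$ depend only on $p,\kappa,\Omega$, while $C_a$ may also depend on $a$. Their values change from line to line. We use the Frobenius norm for $p\times p$ matrices.

### 2.1 The linearized procedure

Divide all lengths by $r$. The connectivity radius becomes $1$, the points lie in the ball of radius $L=1/r$, the intensity is $k=nr^p/|\Omega|$, and the errors are bounded by $\delta=\Delta/r^2$. Extend the sample independently to a Poisson process $X$ on $\mathbb R^p$. By (2.1), the added points are never landmarks of the original ones. Put $\mu=k^{-1}\sum_j\delta_{x_j}$.

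Write $e(x)=x/|x|$ and $\langle x\rangle=1+|x|$. For $|x|>1/2$ and a unit vector $e$, let
$$H(x)=\{z:|z|<1,\ |x-z|<|x|,\ x\cdot z\ge\kappa|x||z|\},\qquad H_e=\{z:|z|<1,\ e\cdot z>\kappa|z|\}.$$
Then $H(x)$ contains a ball of radius $c$. Set $H(x)=\emptyset$ for $|x|\le1/2$. In all cases,
$$|H(x)\triangle H_e|\le C\big(|e(x)-e|+\langle x\rangle^{-1}\big).\tag{2.2}$$
Define
$$Q(x,y)=1_{H(x)}(x-y)\,(x-y)(x-y)^\top,\qquad M(x)=\int Q(x,y)\,\mu(dy),\qquad \bar M(x)=\int Q(x,y)\,dy,$$
and the kernels
$$A(x,dy)=M(x)^{-1}Q(x,y)\,\mu(dy),\qquad \bar A(x,dy)=\bar M(x)^{-1}Q(x,y)\,dy,\qquad V=A-\bar A.$$
The inverses are set to zero for $|x|\le1/2$. Elsewhere, $A$ and $\bar A$ reproduce constant fields. Linearizing (1.1) gives the recursion
$$u_i=(Au)(x_i)+f_i,\tag{2.3}$$
where $f_i$ is the error introduced at node $i$. We write its solution on the ball of radius $L$ as $u=\Gamma f$.

**The good event.** Let $\tau>0$ be small. Let $G(s,t)$ be the event that
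$$\Big|\int_DP\chi\,d\mu-\int_DP\chi\,dy\Big|\le\tau\tag{2.4}$$
for all $D,P,\chi$ of the following kind:

- $D\subset\{s<|y|\le t\}$ has diameter at most $2$ and is defined by at most $20$ polynomial inequalities of degree at most $4$;
- $P$ is a polynomial of degree at most $4$, bounded by $1$ on $D$;
- $\chi$ is either $1$ or an entry of $\bar M^{-1}$.

This event depends only on the points in the annulus. Put $G(t)=G(-1,t)$.

The integrands form a bounded VC-subgraph class. So in a given ball of radius $3$, the discrepancy exceeds $\tau/2$ with probability at most $Ck^Ce^{-ck\tau^2}$ (condition on the number of points and use [21, Th 2.6.7 and 2.14.9]). We assume throughout that
$$k\ge C\tau^{-2}\log n.\tag{2.5}$$
By a union bound, $G(L)$ then holds with probability at least $1-n^{-2}$, even with $\tau/2$ in place of $\tau$.

Suppose $|x|>1/2$ and $G(|x|-1,|x|)$ holds. Then $M(x)=\bar M(x)+O(\tau)$, and both matrices are $\succeq c_0I$. The set of $y\in x-H(x)$ with $|x|-|y|\le s$ has $\mu$-measure at most $Cs+\tau$. Therefore, for a large constant $\Lambda$ and all small $\tau$,
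$$\int e^{|x-y|-\Lambda(|x|-|y|)}\,|A|(x,dy)\le\tfrac12,\tag{2.6}$$
and the same holds for $\bar A$.

**Proposition 2.2.** *Fix $a\in(0,1]$, let $\tau\le\tau(a)$ be small enough, and assume (2.5). Let $(\mathcal F_\rho)_{\rho\ge1/2}$ be a filtration such that the points with $|x_i|\le\rho$ and their $f_i$ are $\mathcal F_\rho$-measurable, while the other points are independent of $\mathcal F_\rho$. Suppose that $\mathbb E[|Af(x)|^2\mid X]\le1$ for every $x$ such that $G(|x|)$ holds. Then*
$$\mathbb E\Big[1_{G(L)}\,\frac1k\sum_{|x_i|\le L}|u_i-f_i|^2\Big]\le C_aL^{p+2+a}.$$
*If $\tau^2L\le ca$, this bound holds without the expectation for every $f$ with $\sup|Af|\le1$.*

Call $x$ *alive* if $|x|\le L$ and $G(|x|)$ holds. Define $U(x)=(Au)(x)$ for $x$ alive, and $U(x)=0$ otherwise. Then $U(x)$ is $\mathcal F_{|x|}$-measurable. At alive points,
$$U=AU+Af,\qquad U(x_i)=u_i-f_i.$$
Iterating, and using (2.6) and Minkowski's inequality, gives the crude bound
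$$\mathbb E\big[|U(x)|^2\mid X\big]\le Ce^{2\Lambda|x|}.\tag{2.7}$$

### 2.2 Averaging over the configuration

The first lemma writes the effect of the random geometry as a series in which each kernel is independent of the field on which it acts. Put $b=C_1\sqrt\tau$, where $C_1$ is a large constant.

**Lemma 2.3.** *For each $x$ with $\rho=|x|\le L$, there are random matrix functions $R_m(x,\cdot)$, $m\ge0$, with the following properties.*

*(a) $R_m(x,\cdot)$ is supported in $\{|y|\le\rho-m-1\}$ and depends only on the points outside that ball. It vanishes if $\rho<10$ or $m>\rho/2$.*

*(b) We have $\int R_m(x,y)\,dy=0$ and*
$$|R_m(x,y)|\le C^{m+1}\tau^{1+\lfloor m/2\rfloor}e^{-|x-y|}\le b^{m+1}e^{-|x-y|}.$$

*(c) If $x$ is alive, then*
$$U(x)-\bar AU(x)=\sum_m\int R_m(x,y)U(y)\,dy+h(x),\qquad \mathbb E\big[|h(x)|^2\mid X\big]\le C.\tag{2.8}$$

*Proof.* For $\rho<10$, take $R_m=0$ and use (2.7). Otherwise, let $P_j$ be multiplication by the indicator of the shell $S_j=\{\rho-j-1<|y|\le\rho-j\}$. Define
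$$J_j=(I-P_jAP_j)^{-1}P_j,\qquad T_j=J_jAP_{j+1}.$$
Define $\bar J_j$ and $\bar T_j$ in the same way from $\bar A$, and put $W_j=T_j-\bar T_j$. For $m\le\rho/2$, let $R_m(x,\cdot)$ be the density of row $x$ of
$$VW_0\cdots W_{m-1}\bar T_m\tag{2.9}$$
if $G(\rho-m-1,\rho)$ holds, and zero otherwise.

Row $x$ of $V$ depends only on the points in $S_0$, and $W_j$ depends only on those in $S_j\cup S_{j+1}$. The kernel $\bar T_m$ is deterministic and acts on $S_{m+1}$. This proves (a). Both $T_j$ and $\bar T_j$ map constants to the same constants, so $R_m$ has integral zero.

To bound $R_m$, use the submultiplicative norm $\|K\|=\sup_v\int e^{|v-y|}|K|(v,dy)$, with the supremum over the rows in use. By (2.6), the kernels $J_j,\bar J_j,T_j,\bar T_j$ have norm at most $C$.

The kernel $V$ is not small, but its products with $A$ and $\bar A$ are, as in the analysis of Nyström's method [2]. Indeed, consider the density of $VP_jA$ with respect to $\mu$, or that of $VP_j\bar A$ with respect to Lebesgue measure. Replacing $M^{-1}$ by $\bar M^{-1}$ costs $O(\tau)$. After this replacement, either density at $(v,y)$ equals
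$$\bar M(v)^{-1}\int_{S_j}Q(v,v')\bar M(v')^{-1}Q(v',y)\,\big(\mu(dv')-dv'\big),$$
which is $O(\tau)$ by (2.4). Both densities vanish for $|v-y|\ge2$.

Now use the identities
$$T_j=P_jA(P_{j+1}+T_j),\qquad \bar T_j=P_j\bar A(P_{j+1}+\bar T_j),\qquad W_j=\bar J_jV(P_{j+1}+T_j).$$
The first two show that $VT_j$, $V\bar T_j$ and $VW_j$ have norm $O(\tau)$. The third then gives $W_j=\bar J_jVP_{j+1}+O(\tau)$. Hence the product of any two consecutive factors of (2.9) has norm $O(\tau)$. Moreover, $\bar T_m$ has density at most $Ce^{-|v-y|}$, and the product of the last two factors has density at most $C\tau e^{-|v-y|}$. Pairing the factors from the right proves (b).

For (c), start from $U(x)-\bar AU(x)=VP_0U(x)+Af(x)$. Substitute
$$P_jU=\bar T_jU+W_jU+J_jAf$$
successively for $j=0,\dots,\lfloor\rho/2\rfloor$. Besides the $R_m$ terms, this produces terms $VW_0\cdots W_{j-1}J_jAf$, whose conditional $L^2$ norm is at most $Cb^j$. It also produces a remainder, whose conditional $L^2$ norm is at most $Cb^{\rho/2}e^{\Lambda\rho}$ by (2.7). For small $b$, these bounds sum to at most $C$. ∎

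Let $\bar R=\sum_m\mathbb ER_m$. Call a family of matrix functions $B_e(z)$, indexed by unit vectors, *equivariant* if $B_{Oe}(Oz)=OB_e(z)O^\top$ for all orthogonal $O$.

**Lemma 2.4.** *There is an equivariant family with $|B_e(z)|\le Cbe^{-|z|}$ such that, for $|x|\le L$,*
$$\int e^{|z|}\,\big|\bar R(x,x-z)-B_{e(x)}(z)\big|^2\,dz\le\frac{Cb}{\langle x\rangle}.$$

*Proof.* It suffices to find equivariant families $B_{m,e}$ with
$$\int\big|\mathbb ER_m(x,x-z)-B_{m,e(x)}(z)\big|\,dz\le C^{m+1}/\langle x\rangle.\tag{2.10}$$
Indeed, project $B_{m,e}(z)$ onto the ball of matrices of radius $b^{m+1}e^{-|z|}$. This preserves equivariance, and it preserves (2.10) by Lemma 2.3(b). The $m$th difference then has squared weighted $L^2$ norm at most $2(Cb)^{m+1}/\langle x\rangle$. Summing the norms over $m$ gives the lemma.

*Expansion in chains.* Assume first that $\rho=|x|\ge10$ and $m\le\rho/2$. Let $\Psi(M)$ be obtained by replacing each eigenvalue $t$ of $M$ by $1/\max(t,c_0)$. This map is bounded, Lipschitz and equivariant, and it agrees with the inverse on the good event.

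In (2.9), expand the differences and the Neumann series. This writes $R_m(x,y)$ as a signed sum of $2^{m+1}$ series. The $\ell$th term of each is an integral over chains $x=v_0,v_1,\dots,v_\ell=y$ such that
$$v_s-v_{s+1}\in H(v_s),\qquad v_{\ell-1}\in S_m,\qquad v_\ell\in S_{m+1}.$$
Each step carries either $\Psi(M(v_s))Q(v_s,v_{s+1})\mu(dv_{s+1})$ or $\Psi(\bar M(v_s))Q(v_s,v_{s+1})dv_{s+1}$. The series determines the choice for the first step, and for each later step as a function of the shell containing $v_s$.

The vertices of a chain are distinct. By the Mecke formula [13, Th 4.4], taking expectations replaces each $\mu(dv)$ by $dv$ and adds the corresponding vertices to $X$ inside the integrand.

Along a chain, the radius drops by at most $m+2$. Also, $\int_{H(v)}e^{-t(|v|-|v-z|)}dz\le C/t$ for $t\ge1$. So the chains of length $\ell$ have volume at most $e^{t(m+2)}(C/t)^\ell$. Taking $t$ to be a large constant, their contribution in $L^1(dy)$ is at most
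$$C^{m+1}2^{-\ell}.\tag{2.11}$$
If one vertex is confined to a set of volume $\omega$ determined by the preceding vertices, the same argument gains a factor $C\omega$.

*The flat kernel.* Let $e=e(x)$. Define $B_{m,e}(x-y)$ by the same expected series with three changes: omit the indicator of the good event, use $H_e$ in place of every $H(v)$, and define the shells through $e\cdot v$ in place of $|v|$. The bound (2.11) still holds. By stationarity and isotropy of $X$, the result depends only on $e$ and $x-y$, and is equivariant. Its $L^1$ norm is at most $C^{m+1}$. After enlarging $C$, this gives (2.10) when $\rho<10$ or $m>\rho/2$.

*Comparison.* By (2.11), we may ignore chains with $\ell>\log_2\rho$. For the others, the added vertices change the discrepancy by at most $C\ell/k\le\tau/2$. So omitting the indicator costs at most $C^{m+1}n^{-2}$.

Within distance $\ell$ of $x$, we have
$$\big||v|-e\cdot v\big|\le C\ell^2/\rho,\qquad |H(v)\triangle H_e|\le C\ell/\rho.$$
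Discard the chains in which some vertex is assigned to different shells by the two definitions. Discard also those in which $v_s-v_{s'}\in H(v_s)\triangle H_e$ for some $s<s'$. In either expansion, the discarded chains contribute at most $C^{m+1}2^{-\ell}\ell^3/\rho$.

The remaining chains occur in both expansions, with the same types of step. Their integrands differ only through the arguments of $\Psi$. The added vertices contribute equally to these arguments, so each differs by at most $C\ell/\rho$ in expectation. Summing over $\ell$ proves (2.10). ∎

### 2.3 Energy estimates

The next two lemmas are deterministic, and hold for any square integrable field $U$ with compact support. Put
$$\gamma=p+1+a,\qquad w(x)=\langle x\rangle^{-\gamma},\qquad D(x)^2=\int e^{-|x-y|}|U(y)-U(x)|^2dy,$$
$$\mathcal D=\int wD^2,\qquad \mathcal N=\int\frac{w|U|^2}{\langle x\rangle},\qquad \mathcal N'=\int\frac{w|U|^2}{\langle x\rangle^2}.$$

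**Lemma 2.5.** *We have*
$$\mathcal J_0:=\int w\,U^\top\bar M\,(U-\bar AU)\ \ge\ c(\mathcal D+a\mathcal N)-C\mathcal N'.$$

*Proof.* Let $Z(y)=\int w(x)Q(x,y)\,dx$. The identity $2s(s-t)=(s-t)^2+s^2-t^2$ gives
$$2\mathcal J_0=\int\!\!\int_{H(x)}w(x)\big(z\cdot(U(x)-U(x-z))\big)^2dz\,dx+\int U^\top(w\bar M-Z)\,U.\tag{2.12}$$

*The second term.* By symmetry, $\bar M(y)$ and $Z(y)$ have $e(y)$ as an eigenvector and are scalar on its orthogonal complement. Let $\sigma=|y|\ge10$. To compute $Z$, integrate against a radial test function of $y$ and use polar coordinates in $x$. With $x=\rho e_1$, $z=(z_1,z')$ and $y=x-z$, we have
$$\rho=z_1+\sqrt{\sigma^2-|z'|^2},\qquad \frac\rho\sigma=1+\frac{z_1}\sigma+O(\sigma^{-2}),\qquad\frac{d\rho}{d\sigma}=1+O(\sigma^{-2}).$$
The component of $z$ orthogonal to $y$ has length $(\rho/\sigma)|z'|$. Replacing $H(\rho e_1)$ by $H=H(\sigma e_1)$ affects a set of $z$ of volume $O(\sigma^{-2})$. Hence, up to $O(w\sigma^{-2})$, the tangential trace and the radial eigenvalue of $Z$ are
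$$w\int_H(\rho/\sigma)^{p+1-\gamma}|z'|^2dz\qquad\text{and}\qquad w\int_H(\rho/\sigma)^{p-1-\gamma}\big(|z|^2-(\rho/\sigma)^2|z'|^2\big)dz.$$
To the same accuracy, those of $w\bar M-Z$ are
$$\frac w\sigma\,a\int_Hz_1|z'|^2dz\qquad\text{and}\qquad\frac w\sigma\int_H\big((2+a)z_1^3+2z_1|z'|^2\big)dz.$$
So the second term of (2.12) is at least $ca\mathcal N-C\mathcal N'$. The region $\sigma<10$ is absorbed in $\mathcal N'$.

*The first term.* We use a nonlocal Korn inequality, of the kind studied in [17]. For any ball $B$ of radius $c$ inside the unit ball, any $v\in\mathbb C^p$ and any $\xi\in\mathbb R^p$,
$$\int_B|z\cdot v|^2\,|1-e^{-i\xi\cdot z}|^2dz\ge c\min(1,|\xi|^2)\,|v|^2.$$
This follows by compactness, using a Taylor expansion as $\xi\to0$ and the Riemann–Lebesgue lemma as $\xi\to\infty$. By Plancherel's theorem, every $Y\in L^2$ then satisfies
$$\int\!\!\int_B\big(z\cdot(Y(x)-Y(x-z))\big)^2dz\,dx\ge c\int\!\!\int_{|z|\le1}|Y(x)-Y(x-z)|^2dz\,dx.$$

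Choose functions $\chi_\alpha$ with bounded overlap and $|\nabla\chi_\alpha|\le C/\langle x\rangle$, such that $\sum\chi_\alpha^2=1$ outside a fixed ball. Take their supports of diameter at most $c\langle x\rangle$, so that a single ball $B_\alpha$ of radius $c$ lies in $H(x)$ throughout the support of $\chi_\alpha$. Apply the last inequality to $Y=\chi_\alpha\sqrt w\,U$ and sum over $\alpha$. The increments of $\chi_\alpha\sqrt w$ and the fixed ball contribute $O(\mathcal N')$. So the first term of (2.12) is at least
$$c\int\!\!\int_{|z|\le1}w(x)|U(x)-U(x-z)|^2dz\,dx-C\mathcal N'.$$
Splitting a general increment $z$ into $\lceil|z|\rceil$ equal steps shows that the double integral is at least $c\mathcal D$. ∎

**Lemma 2.6.** *Let $F_e$ be equivariant with $|F_e(z)|\le e^{-|z|}$. Suppose that the matrices $F_e^l=\int z_lF_e(z)\,dz$, $l=1,\dots,p$, are symmetric. Then*
$$\Big|\iint w(x)\,U(x)^\top F_{e(x)}(z)\big(U(x)-U(x-z)\big)\,dz\,dx\Big|\le C(\mathcal D+\mathcal N).$$

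*Proof.* By the Cauchy–Schwarz inequality, the region $|z|>|x|/2$ contributes at most $C\sqrt{\mathcal D\mathcal N}$.

Let $\tilde U$ be the convolution of $U$ with a smooth probability density supported in the unit ball, and let $Y=U-\tilde U$. Then $|Y|+|\nabla\tilde U|\le CD$ pointwise. With $x_s=x-sz$,
$$U(x)-U(x_s)=Y(x)-Y(x_s)+\int_0^s\nabla\tilde U(x_t)z\,dt.\tag{2.13}$$

Write $x=\rho Oe_1$ and $z=O\zeta$, with $O$ distributed according to Haar measure on the orthogonal group. Then $F_{e(x)}(z)=OF_{e_1}(\zeta)O^\top$. Fix $\zeta$ and $s\in[0,1]$. For $\rho\ge2|\zeta|$, we have $x_s=\sigma O'e_1$, where $\sigma=|\rho e_1-s\zeta|$ and $O'$ is $O$ multiplied on the right by a rotation that does not depend on $O$. The map $(\rho,O)\mapsto(\sigma,O')$ has the following properties:

- it is injective, and its image contains $\{\sigma\ge3|\zeta|\}$;
- $|O'-O|\le C|\zeta|/\rho$;
- it changes the measure $w\rho^{p-1}d\rho\,dO$ by a factor $1+O(|\zeta|/\rho)$, which is bounded above and below.

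By (2.13), the integral of $|U(x)-U(x_s)|^2$ against this measure is therefore at most $C\langle\zeta\rangle^2\mathcal D$.

Insert (2.13) with $s=1$ into the integral of the lemma. In each term evaluated at some $x_t$, replace the left factor $U(x)$ by $U(x_t)$ and $O$ by $O'$. Then change variables, and extend the domain to all $\sigma>0$. We have $\min(1,|\zeta|/\rho)\le C\langle\zeta\rangle/\langle x\rangle$ and $\int w|U|D/\langle x\rangle\le\mathcal D+\mathcal N$. So these operations cost at most $Ce^{-|\zeta|}\langle\zeta\rangle^2(\mathcal D+\mathcal N)$, which is integrable in $\zeta$.

The two terms in $Y$ now cancel. Integrating the remaining term over $\zeta$ gives $\int w\sum_lU^\top F^l_{e(x)}\partial_l\tilde U$. Replacing $U$ by $\tilde U$ costs $C\mathcal D$. By symmetry of $F_e^l$, the result equals
$$-\frac12\int\tilde U^\top\sum_l\partial_l\big(wF^l_{e(x)}\big)\,\tilde U.$$
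Equivariance makes $F_e^l$ smooth in $e$, so the derivative is $O(w/|x|)$. Finally, $\int w|\tilde U|^2/|x|\le C\mathcal N$, because $1/|x|$ is locally integrable when $p\ge2$. ∎

### 2.4 Proof of Proposition 2.2

The first moments of the averaged kernel need not be symmetric. We correct this by testing the equation against $\Theta U$, where $\Theta(x)=I+\theta\,e(x)e(x)^\top$ and $\theta$ is a constant to be chosen.

Put $\bar M_e=\int_{H_e}zz^\top dz$ and
$$F_e(z)=\theta\,ee^\top zz^\top1_{H_e}(z)+(I+\theta ee^\top)\bar M_eB_e(z).$$
Take $e=e_1$. By invariance under orthogonal maps fixing $e_1$, all the first moments of $F=F_{e_1}$ are symmetric as soon as
$$\int z_2F_{12}(z)\,dz=\int z_2F_{21}(z)\,dz.$$
The difference between the two sides is affine in $\theta$, with intercept $O(b)$ and slope $\int_{H_{e_1}}z_1z_2^2\,dz+O(b)$. So the equation has a solution with $|\theta|\le Cb$, which we fix. Then $|F_e(z)|\le Cbe^{-|z|}$.

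Multiply (2.8) by $wU^\top\Theta\bar M$ and integrate. Points that are not alive contribute zero to both sides, and we set $h=0$ there. Since $\int\bar R(x,y)\,dy=0$, we obtain
$$\mathcal J_0+\mathcal J_1=\int wU^\top\Theta\bar M\Big(\sum_m\Xi_m+h\Big),\tag{2.14}$$
where
$$\mathcal J_1=\iint w(x)U(x)^\top\big[(\Theta(x)-I)Q(x,y)+\Theta(x)\bar M(x)\bar R(x,y)\big]\big(U(x)-U(y)\big)\,dy\,dx,$$
$$\Xi_m(x)=\int(R_m-\mathbb ER_m)(x,y)\,U(y)\,dy.$$

*The averaged term.* By (2.2), Lemma 2.4 and the Cauchy–Schwarz inequality, replacing the bracket in $\mathcal J_1$ by $F_{e(x)}(x-y)$ costs at most $C\sqrt{b\,\mathcal D\mathcal N}$. Lemma 2.6 then gives
$$|\mathcal J_1|\le C\sqrt b\,(\mathcal D+\mathcal N).$$

*The fluctuation term.* By Lemma 2.3(b), $|\Xi_m(x)|\le Cb^{m+1}D(x)$. By Lemma 2.3(a), it suffices to consider $|x|\ge10$ and $m\le|x|/2$, and then
$$\mathbb E[\Xi_m(x)\mid\mathcal F_{|x|-m-1}]=0.$$
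Let $U_m(x)$ be the average of $U$ over the unit ball centered at $x-(m+2)e(x)$. It is $\mathcal F_{|x|-m-1}$-measurable, and $|U(x)-U_m(x)|\le Ce^{m/2}D(x)$. Consequently,
$$\big|\mathbb E[U^\top\Theta\bar M\,\Xi_m]\big|=\big|\mathbb E[(U-U_m)^\top\Theta\bar M\,\Xi_m]\big|\le Cb^{m+1}e^{m/2}\,\mathbb ED^2.$$
These terms contribute at most $Cb\,\mathbb E\mathcal D$ in total.

*Conclusion.* Since $\int w\langle x\rangle\le C/a$, the term in $h$ contributes at most $C(\mathbb E\mathcal N/a)^{1/2}$. All expectations are finite by (2.7). Combining (2.14) with Lemma 2.5,
$$c\,\mathbb E(\mathcal D+a\mathcal N)\le C\sqrt b\;\mathbb E(\mathcal D+\mathcal N)+C\,\mathbb E\mathcal N'+C(\mathbb E\mathcal N/a)^{1/2}.$$
By (2.7), $\mathbb E\mathcal N'\le\mathbb E\mathcal N/\rho_1+Ce^{2\Lambda\rho_1}$ for any $\rho_1\ge1$. Take $\rho_1$ to be a large multiple of $1/a$, and choose $\tau(a)$ so that $\sqrt b$ is at most a small multiple of $a$. This gives $\mathbb E\mathcal N\le C_a$, and hence
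$$\mathbb E\int|U|^2\le C_aL^{\gamma+1}=C_aL^{p+2+a}.$$

To pass to the nodes, note that on $G(L)$, equation (2.8) gives
$$|U(x_i)|^2\le C\int e^{-|x_i-y|}|U(y)|^2dy+2|h(x_i)|^2.$$
Each unit ball contains at most $Ck$ of these nodes, so summing over $i$ proves the first claim.

For the second claim, (2.7) and the bound on $h$ hold deterministically. Also, $\sum_m|R_m(x,y)|\le C\tau e^{-|x-y|}$. Testing (2.8) against $w\bar MU$ gives
$$\mathcal J_0\le C\tau\sqrt{L\,\mathcal D\mathcal N}+C(\mathcal N/a)^{1/2}.$$
When $\tau^2L\le ca$, the first term is absorbed by Lemma 2.5, and we conclude as before. ∎

### 2.5 Proof of Theorem 2.1

Align the output with the latent configuration by the rigid transformation that is optimal for the seed. From now on, $u_i=y_i-x_i$ is the actual error, and $f_i$ is *defined* by (2.3). Ties in (1.1) are broken by a fixed measurable rule.

**Lemma 2.7.** *Suppose that $G(L)$ holds and $\delta\le\nu\le c$. The seed satisfies $|f_i|\le C_0\delta$ and $\sum_{\rm seed}|f_i|^2\le Ck^{-1}\sum_{\mathcal E}\varepsilon_{ij}^2$. For any other node $i$ whose landmarks satisfy $|u_j|\le\nu$,*
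$$|u_i|\le C\nu,\qquad|f_i|\le\frac Ck\sum_{j\in I_i}\big(|\varepsilon_{ij}|+|u_i-u_j|^2\big)\le C_0\delta+C\nu^2.$$

*Proof.* On $G(L)$, the seed and each landmark set have order $k$ points, with covariance $\succeq cI$.

For the seed, $f_i=u_i$. We use [3, Cor 2]: if $m$ points have covariance between $cI$ and $I$, and $m^{-2}\sum\varepsilon_{ij}^2$ is below a suitable constant, then the aligned output of classical scaling satisfies $\sum|u_i|^2\le Cm^{-1}\sum\varepsilon_{ij}^2$.

For the pointwise bound, let $\mathsf X$ and $\mathsf Y$ be the centered latent and output matrices, with rows $\mathsf x_i$ and $\mathsf y_i$. The double-centered data matrix is $\mathsf X\mathsf X^\top+\mathsf E$, with $|\mathsf E_{ij}|\le2\delta$. The eigenvector equation $(\mathsf X\mathsf X^\top+\mathsf E)\mathsf Y=\mathsf Y\mathsf Y^\top\mathsf Y$ gives
$$\mathsf Y^\top\mathsf Y(\mathsf y_i-\mathsf x_i)=\mathsf Y^\top(\mathsf X-\mathsf Y)\mathsf x_i+\mathsf Y^\top\mathsf E_i=O(m\delta).$$
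Since $\mathsf Y^\top\mathsf Y\succeq cmI$, the bound follows.

For another node, the residuals in (1.1) at $y=x_i$ are $O(\nu)$. So their root mean square at $y=y_i$ is $O(\nu)$ as well. The two residual vectors differ by a constant minus $2u_i\cdot y_j$. The variance of this difference over $j$ is at least $c|u_i|^2$, so $|u_i|\le C\nu$.

With $z_j=x_i-x_j$ and $v_j=u_i-u_j$, the first-order condition reads
$$\sum_j\big(2z_j\cdot v_j+|v_j|^2-\varepsilon_{ij}\big)(z_j+v_j)=0.$$
Since $\sum_jz_jz_j^\top v_j=kM(x_i)f_i$, this gives the bound on $f_i$. ∎

Let $\tilde f_i=f_i$ if $|f_i|\le2C_0\delta$. Let $\tilde f_i=0$ otherwise, including wherever $f_i$ is undefined. Put $\tilde u=\Gamma\tilde f$. Lemma 2.7 and induction along the ordering show that, on $G(L)$,
$$\max_i|\tilde u_i|\le\nu,\quad\delta\le\nu,\quad\nu^2=o(\delta)\qquad\Longrightarrow\qquad \tilde f=f\ \text{ and }\ \tilde u=u\tag{2.15}$$
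at all the original nodes. Also, (2.3) and the Cauchy–Schwarz inequality give
$$\max_i|\tilde u_i|\le2C_0\delta+Ck^{-1/2}\|\tilde u\|_2.\tag{2.16}$$

*Part (i).* First apply Proposition 2.2, with $a=1$, to a forcing whose coordinates are independent random signs. For this forcing, $\mathbb E[|Af(x)|^2\mid X]\le C/k$. After rescaling, the proposition gives $\mathbb E[1_{G(L)}\|\Gamma-I\|_F^2]\le CL^{p+3}$. So with probability tending to one,
$$\|\Gamma\|_{2\to2}\le2L^{(p+4)/2}.$$

This event does not involve the errors. On it, (2.16) allows $\nu=CL^{p+2}\delta$, and (2.15) applies because $\delta\le L^{-2p-5}$. Degrees are at most $Ck$, so Lemma 2.7 gives
$$\|f\|_2\le Ck^{-1/2}\|\varepsilon\|_2+C\nu\|u\|_2.$$
Since $\nu\|\Gamma\|_{2\to2}\to0$, we get $\|u\|_2^2\le CL^{p+4}k^{-1}\|\varepsilon\|_2^2$. In the original units, this is (i).

*Parts (ii) and (iii).* For (ii), let $\mathcal F_\rho$ be generated by the points in the ball of radius $\rho$ and the errors between them. Then $\tilde f$ is adapted, and $|A\tilde f(x)|\le C\delta$ on $G(|x|)$. By Proposition 2.2 and Markov's inequality, with probability tending to one,
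$$N^{-1}\|\tilde u\|_2^2\le\delta^2L^{2+2a}.$$
For (iii), take $\tau^2=ca/L$, which (2.5) permits. The second claim of the proposition then gives the same inequality for all errors at once.

In both cases, (2.16) allows $\nu=CL^{p/2+1+a}\delta$. Then (2.15) applies, because $\delta\le L^{-p-3}$ and $a\le1/4$. In the original units, $\operatorname{err}(y)\le r\delta L^{1+a}=r^{-a}\Delta/r^2$. ∎

**Remark 2.8.** Suppose an additional node marks the origin and $\Delta\le n^{-C}$ for a large $C$. Then the radial schedule can be found from the data as the procedure runs. The seed is read off from the distances to that node, which is then located from the seed. Give a provisional position, by (1.2), to each remaining node whose embedded neighbors have covariance $\succeq cr^2I$. Select the node whose provisional position is nearest to the origin, choose its landmarks using the current coordinates, and place it by (1.1).

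The next node in the radial order always has a provisional position. By the pointwise bound in the proof of (i), all the positions used are accurate to $r^{-O(1)}\Delta$. By a union bound, with probability tending to one, every inequality defining the schedule holds or fails with margin $n^{-O(1)}$. By induction, this rule reproduces the schedule.

## 3 Instability of classical sequential lateration

For a given configuration and schedule, define the amplification of small errors, relative to the benchmark, by
$$\operatorname{amp}=\limsup_{\Delta\to0}\ \sup_{|\varepsilon_{ij}|\le\Delta}\ \frac{\operatorname{err}(y)}{\Delta/r^2}.$$
Theorem 2.1(i) gives $\operatorname{amp}\le Cr^{-1-p/2}$ for rule (1.1). Recall that an ordering is *laterative* if it begins with a clique of at least $p+1$ nodes and each later node has at least $p+1$ earlier neighbors.

**Theorem 3.1.** *In the setting of Section 1.1, assume $nr^p/\log n\to\infty$. Let $\varphi$ be a $C^2$ function with nonvanishing gradient on an open ball $\Omega_0\subset\Omega$. Consider a laterative ordering whose initial clique lies outside $\Omega_0$, and which lists the nodes of $\Omega_0$ by increasing $\varphi$. Place each later node by rule (1.2), using all of its earlier neighbors. There are $\beta=\beta(p)>0$ and $c>0$ such that, with probability tending to one,*
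$$\operatorname{amp}\ge r^{1+p/2}e^{cT},\qquad T=\min\Big\{\frac1r,\ \frac{nr^p}{\log n}\Big\}^\beta.$$
*If $\varphi$ is affine, this holds with $T=\min\{1/r,\ (nr^p/\log n)^\beta\}$.*

The choice $\varphi(x)=|x|$ covers the radial schedule with $\kappa=0$. The bound is superpolynomial in $1/r$ once $nr^p\ge(\log n)^{1+2/\beta}$. For a planar sweep with $nr^{p+1/\beta}\ge\log n$, it is exponential in $1/r$.

The proof adapts to a random graph the classical argument that a growing mode rules out well-posedness of a Cauchy problem [14]. We rescale as in Section 2, write $t$ for the first coordinate, and let constants depend also on $\varphi$ and $\Omega_0$.

Let $Z$ be uniform on the half-ball $H=\{|z|<1,\ z_1>0\}$, with mean $\bar z$ and covariance $\Sigma$. For $\lambda\in\mathbb C$ and $\xi\in\mathbb R^{p-1}$, define
$$K(z)=\frac{1_H(z)}{|H|}\Sigma^{-1}(z-\bar z)z^\top,\qquad S(\lambda,\xi)=I-\int K(z)e^{-\lambda z_1-i\xi\cdot z'}dz.$$

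**Lemma 3.2.** *The real part of $\lambda$ attains a maximum $\lambda_*>0$ on the zero set of $\det S$. Moreover, there is $q_0=q_0(p)$ with the following property. If $T\ge1$, and $v$ is a bounded field supported in $\{t\ge-1,\ |x|\le CT\}$, then*
$$\sup_{t\le T}e^{-\lambda_*t}|v|\le C'T^{q_0}\sup_{t\le T}e^{-\lambda_*t}|v-K*v|.$$

*Proof.* Since $\int K=I$, as $s\to0$ we have, locally uniformly in $\lambda$,
$$s^{-1}\Sigma\,S\big(s\lambda,(s,0,\dots,0)\big)\to\mathbb E\big[(Z-\bar z)Z^\top(\lambda Z_1+iZ_2)\big].$$
Put $\alpha=\operatorname{Cov}(Z_1,Z_1^2)>0$ and $\alpha'=\mathbb E[Z_1Z_2^2]>0$. Because $\mathbb E[Z_2^2\mid Z_1]=(1-Z_1^2)/(p+1)$, we have $\operatorname{Cov}(Z_1,Z_2^2)=-\alpha/(p+1)$. The limit is therefore
$$\begin{pmatrix}\lambda\alpha&-i\alpha/(p+1)\\ i\alpha'&\lambda\alpha'\end{pmatrix}\oplus\lambda\alpha'I_{p-2}.$$
Its determinant has a simple zero at $\lambda=(p+1)^{-1/2}$. By Hurwitz's theorem, $\det S$ has zeros with $\operatorname{Re}\lambda>0$. Also, $S\to I$ as $(\lambda,\xi)\to\infty$ within $\{\operatorname{Re}\lambda\ge0\}$, so the maximum is attained.

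On a compact set, the modulus of a real-analytic function is at least a constant times a power of the distance to its zero set [15]. Applied to $|\det S|^2$, this gives $|S^{-1}|\le CT^m$ on $\{\operatorname{Re}\lambda\ge\lambda_T\}$ for some $m=m(p)$, where $\lambda_T=\lambda_*+1/T$.

Let $h=(v-K*v)1_{t\le T}$. By the Paley–Wiener and Plancherel theorems, the equation $v'-K*v'=h$ has a solution supported in $\{t\ge-1\}$ with
$$\|e^{-\lambda_Tt}v'\|_2\le CT^m\|e^{-\lambda_Tt}h\|_2.$$
Convolution with $K$ uses only smaller values of $t$, and is a contraction under the weight $e^{-\Lambda t}$ for large $\Lambda$. Hence $v'=v$ on $\{t\le T\}$. On $-1\le t\le T$, the weights $e^{-\lambda_Tt}$ and $e^{-\lambda_*t}$ are comparable. The identity $v=K*v+h$ and the Cauchy–Schwarz inequality now give the claim with $q_0=m+p/2$. ∎

*Proof of Theorem 3.1.* We put no noise on the initial clique. The output is then a smooth function of the errors near zero, and its derivative satisfies
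$$u_i=\sum_{j\in I_i}K_{ij}u_j+f_i,\qquad K_{ij}=\frac{\Sigma_i^{-1}(z_{ij}-\bar z_i)z_{ij}^\top}{|I_i|},\qquad f_i=\frac{\Sigma_i^{-1}}{2|I_i|}\sum_{j\in I_i}(z_{ij}-\bar z_i)\varepsilon_{ij}.\tag{3.1}$$
Here $z_{ij}=x_i-x_j$, and $\bar z_i,\Sigma_i$ are the mean and covariance of these vectors over $j\in I_i$. Each edge is used at only one node. So any forcing with $|f_i|\le1$ is produced by the errors $\varepsilon_{ij}=2(z_{ij}-\bar z_i)\cdot f_i$, which are bounded by $4$.

*Step 1: a nearly flat window.* Put $q=q_0+p+1$, $\beta=1/(2q+2)$, $\eta=T^{-q}$ and $R=(\Lambda+1)T$, where $\Lambda$ is a large constant. Move the origin to the center of $\Omega_0$, with the $t$-axis along $\nabla\varphi$ there. In the affine case, reduce $T$ by a constant factor so that the window $\{|x|\le R+3\}$ fits in the rescaled $\Omega_0$.

With probability tending to one, (2.4) holds in the window with $\chi=1$ and tolerance $\eta$. Within the window, $j$ precedes $i$ whenever $t_j<t_i-\eta$. This is immediate in the affine case, and otherwise follows from $R^2/L=o(\eta)$. Consequently, for $|x_i|\le R+1$, we have $|K_{ij}|\le C/k$ and
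$$\sum_j\big|K_{ij}-k^{-1}K(x_i-x_j)\big|\le C\eta,\qquad\sum_j|K_{ij}|\,e^{|x_i-x_j|-\Lambda(t_i-t_j)}\le\tfrac12.\tag{3.2}$$

*Step 2: the perturbation.* Take a zero $(\lambda,\xi)$ of $\det S$ with $\operatorname{Re}\lambda=\lambda_*$, and a unit row vector $\psi$ with $\psi S(\lambda,\xi)=0$. The function $\Phi(x)=\psi e^{-\lambda t-i\xi\cdot x'}$ satisfies
$$\int\Phi\,(K*\pi)\,dx=\int\Phi\,d\pi\tag{3.3}$$
for every compactly supported vector measure $\pi$. Choose a real unit vector $f_0$ and a small constant $s\le1/2$ such that $f_i=f_01_{\{|x_i|\le s\}}$ satisfies $|\int\Phi f\,d\mu|\ge c$.

Let $\mathcal P$ be the initial segment of the ordering that ends with the last node in $\{|x|\le R,\ t\le T\}$. Define $u_i$ by the recursion in (3.1) for $i\in\mathcal P$ with $|x_i|\le R$, and put $u_i=0$ otherwise. Then $u$ is supported in $\{-1\le t\le T+\eta\}$. By (3.2),
$$|u_i|\le Ce^{\Lambda t_i-|x_i|}.$$
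In particular, $|u_i|\le Ce^{-T}=o(\eta)$ for $|x_i|\ge R-1$. Thus $u$ solves (3.1) exactly on all of $\mathcal P$, once a forcing of size $o(\eta)$ is added at the nodes with $R<|x_i|\le R+1$. So on $\mathcal P$, $u$ is the derivative of the output in a direction with $|\varepsilon_{ij}|\le4$.

*Step 3: an upper bound on $u$.* Let $\mathcal M=1+\max_{t_i\le T}e^{-\lambda_*t_i}|u_i|$. The nodes with $T<t_j\le T+\eta$ carry total weight $O(\eta)$ in each relevant row of (3.1). Hence they also satisfy $|u_j|\le C\mathcal Me^{\lambda_*t_j}$.

Put $v=K*(u\mu)$. By (3.2) and Step 2, every node with $t_i\le T$ satisfies
$$u_i=v(x_i)+f_i+O(\eta\mathcal Me^{\lambda_*t_i}).\tag{3.4}$$
By the discrepancy bound, for $t\le T$,
$$K*(v\mu)(x)-K*v(x)=\int\Big[\int K(x-y)K(y-y')\big(\mu(dy)-dy\big)\Big]u(y')\,\mu(dy')=O(\eta\mathcal Me^{\lambda_*t}).$$
Substituting (3.4) in the definition of $v$ therefore gives
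$$h:=(v-K*v)1_{t\le T}=K*(f\mu)+O(\eta\mathcal Me^{\lambda_*t}),\tag{3.5}$$
with all terms supported in $\{|x|\le R+2\}$. Lemma 3.2 and (3.4) yield $\mathcal M\le CT^{q_0}(1+\eta\mathcal M)$. Hence $\mathcal M\le CT^{q_0}$.

*Step 4: a lower bound on $u$.* Applying (3.3) to $v1_{t\le T}$ gives
$$\int\Phi h\,dx=\int_{t>T}\Phi\,\big(K*(v1_{t\le T})\big)\,dx.$$
By (3.3) and (3.5), the left side equals $\int\Phi f\,d\mu+O(\eta\mathcal MR^p)$. Its modulus is at least $c-C/T$. The right side has modulus at most $Ce^{-\lambda_*T}\int|u|\,d\mu$. Therefore
$$\int|u|^2d\mu\ge cR^{-p}e^{2\lambda_*T}.$$

It remains to account for rigid transformations. The field $u$ vanishes on the unit ball centered at $-3e_1$, whose nodes belong to $\mathcal P$ and have covariance $\succeq cI$. For any affine map $\ell$, the integral of $|\ell|^2$ against $\mu$ over the window is at most $CR^{p+2}$ times its integral over that ball. Hence, for large $T$,
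$$\frac1k\sum_{i\in\mathcal P}|u_i-\ell(x_i)|^2\ge cR^{-p-2}\int|u|^2d\mu\ge e^{\lambda_*T}.$$
Rigid transformations are affine, and $k/N\asymp r^p$. Returning to the original units gives $\operatorname{amp}\ge c\,r^{1+p/2}e^{\lambda_*T/2}$. Since $T\to\infty$, this proves the theorem. ∎

## 4 Discussion

Rules (1.1) and (1.2) are both exact without noise and both stable over a single step, yet they behave very differently over many steps. A step-by-step bound such as (1.3) cannot distinguish them. Our results show that rapid accumulation of error on random geometric graphs is real for classical lateration, but is not inherent in placing nodes one at a time. Least squares placement avoids it without revisiting any node.

The results have several limits. The noise thresholds in Theorem 2.1 are polynomial in $r$ but small, and we have not optimized them. In sparse graphs, the near-optimal rate is proved for non-anticipating errors, while arbitrary errors receive only the polynomial bound. Condition (2.1) keeps the landmark regions from being cut by the boundary, and we do not know whether it can be dropped. Finally, Theorem 3.1 concerns the small-noise limit and orderings with a smooth front. We expect an amplification of $e^{c/r}$ for curved fronts and logarithmic degree as well, but have proved this rate only for planar sweeps of dense graphs.

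## References

1. B. D. O. Anderson, I. Shames, G. Mao and B. Fidan (2010). Formal theory of noisy sensor network localization. *SIAM J. Discrete Math.* 24.
2. P. M. Anselone (1971). *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall.
3. E. Arias-Castro, A. Javanmard and B. Pelletier (2020). Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *J. Mach. Learn. Res.* 21.
4. E. Arias-Castro and S. Vishwanath (2023). Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.
5. J. Aspnes, T. Eren, D. K. Goldenberg, A. S. Morse, W. Whiteley, Y. R. Yang, B. D. O. Anderson and P. N. Belhumeur (2006). A theory of network localization. *IEEE Trans. Mobile Comput.* 5.
6. P. Barooah and J. P. Hespanha (2009). Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.
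7. A. Beck, P. Stoica and J. Li (2008). Exact and approximate solutions of source localization problems. *IEEE Trans. Signal Process.* 56.
8. V. de Silva and J. B. Tenenbaum (2004). Sparse multidimensional scaling using landmark points. Technical report, Stanford University.
9. K. O. Friedrichs (1954). Symmetric hyperbolic linear differential equations. *Comm. Pure Appl. Math.* 7.
10. U. Frisch (1968). Wave propagation in random media. In *Probabilistic Methods in Applied Mathematics*, Vol. 1. Academic Press.
11. J. C. Gower (1968). Adding a point to vector diagrams in multivariate analysis. *Biometrika* 55.
12. A. Javanmard and A. Montanari (2013). Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13.
13. G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
14. P. D. Lax (1957). Asymptotic solutions of oscillatory initial value problems. *Duke Math. J.* 24.
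15. S. Łojasiewicz (1959). Sur le problème de la division. *Studia Math.* 18.
16. G. Mao, B. Fidan and B. D. O. Anderson (2007). Wireless sensor network localization techniques. *Computer Networks* 51.
17. T. Mengesha (2012). Nonlocal Korn-type characterization of Sobolev vector fields. *Commun. Contemp. Math.* 14.
18. D. Moore, J. Leonard, D. Rus and S. Teller (2004). Robust distributed network localization with noisy range measurements. *Proc. ACM SenSys*.
19. A. Savvides, C.-C. Han and M. B. Srivastava (2001). Dynamic fine-grained localization in ad-hoc networks of sensors. *Proc. ACM MobiCom*.
20. A. Sit, Z. Wu and Y. Yuan (2009). A geometric buildup algorithm for the solution of the distance geometry problem using least-squares approximation. *Bull. Math. Biol.* 71.
21. A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
22. Z. Zheng, X. Luo and Z. Wu (2012). Geometric buildup algorithms for sensor network localization. *Math. Probl. Eng.*, Article 927031.
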